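# Maximum likelihood without concavity for copula-based conditionally identically distributed sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bissiri and Walker define priors and posteriors through the limit of the maximum likelihood estimator (MLE) along a conditionally identically distributed (c.i.d.) sequence. They prove that this limit exists for strictly concave log likelihoods. We remove concavity for a class of copula recursions which includes the Gaussian one, in any dimension, with nonzero correlations and positive square-summable weights. Let the log likelihood be continuous on a compact parameter space, with an integrable upper bound and local square-integrable envelopes. Then, almost surely, all maximizers of the limiting log likelihood give the same fit. The MLE converges almost surely if distinct parameters have almost everywhere distinct likelihoods. If, in addition, the model satisfies smoothness and moment conditions and the weights are asymptotic to $a/n$, then at an interior limit with nonsingular score covariance the Hessian is almost surely nonsingular and the MLE is asymptotically mixed normal at rate $\sqrt n$. For general c.i.d. sequences, under similar envelope conditions, we prove convergence to the set of maximizers and identify a constraint on ties.

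**Keywords and phrases:** copula model, martingale posterior, MLE, uniqueness of the maximizer.

## 1. Introduction

A c.i.d. sequence $X_{1:\infty}$ is one whose predictive distributions form a martingale. Its empirical measures converge to a random probability measure $\mu$; see [6]. This permits Bayesian inference without exchangeability: one simulates the unobserved data and fits a model to the completed sample [11]. Bissiri and Walker [8] take the law of the limiting MLE as the prior, or as the posterior when the simulation starts from observed data.

The construction requires the limit to exist. Theorem 3.2 of [8] proves that it does when $\theta\mapsto\log f(x;\theta)$ is strictly concave on a convex subset of Euclidean space. This excludes the Cauchy location model, mixtures with unknown component parameters, and neural networks.

Concavity serves to make the maximizer of
$$M(\theta)=\int\log f(x;\theta)\,\mu(dx)$$
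unique. Identifiability cannot replace it, because $\mu$ need not belong to the model. Under misspecification the MLE may oscillate forever between tied maximizers [4]. The classical theory therefore assumes a unique maximizer, and assumes a nonsingular Hessian to obtain normality [21]. Here these would be assumptions about a random measure that has no closed form.

The aim of this paper is to prove both properties for the copula recursions of [13, 11], which are the main construction in [8]. The randomness of $\mu$ breaks the ties. For a continuous model with square-integrable envelopes, the limiting fit is almost surely unique, with no differentiability, dimension or entropy condition (Theorem 3.3). For a smooth model with enough moments and regular weights, interior critical points with nonsingular score covariance are almost surely nondegenerate. This leads to a central limit theorem for the MLE (Theorem 3.4). Uniqueness is deduced from a result on ties that holds for every c.i.d. sequence (Theorem 3.2).

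Recent limit theory treats averages along almost c.i.d. sequences [3] and parametric predictive recursions [12]. For loss minimizers under more complicated predictive rules, convergence is monitored numerically in [16]. Almost sure uniqueness of a maximizer is known for Gaussian processes [15], for processes admitting suitable perturbations [18], and for objectives driven by an absolutely continuous random vector [10]. Our objective is instead the limit of a nonlinear recursion with infinitely many inputs. We know of no earlier uniqueness or nondegeneracy theorem for it without concavity.

Several ideas are borrowed. Theorem 3.1 adapts Wald's argument [20], as does [8]. Combining Lévy's zero–one law with the remaining fluctuations of a martingale is a known way to exclude atoms of urn limits [17, 1]; we extend it to ties between suprema. Detecting a degenerate critical point by the volume on which the gradient is small is the idea behind Bulinskaya's lemma; see [2, Chapter 6]. The decomposition in the central limit theorem follows [5].

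Section 2 gives the background and Section 3 states the results. Section 4 applies them to priors and posteriors in nonconcave models. The proofs are in Section 5.

## 2. Preliminaries

Let $X_{1:\infty}$ take values in a standard Borel space $\mathcal X$. Write $\mathscr F_n=\sigma(X_{1:n})$, $\mathbb E_n=\mathbb E(\cdot\mid\mathscr F_n)$ and $\lambda(g)=\int g\,d\lambda$. The predictive and empirical measures are
$$\nu_n=\mathrm P(X_{n+1}\in\cdot\mid\mathscr F_n),\qquad \mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},$$
and $\nu_0$ is the law of $X_1$. The sequence is c.i.d. if $(\nu_n(g))_{n\ge0}$ is a martingale for every bounded measurable $g$.

**Theorem 2.1** ([6]). *If $X_{1:\infty}$ is c.i.d., there is an $\mathscr F_\infty$-measurable random probability measure $\mu$ such that, for every $g\in L^1(\nu_0)$, almost surely,*
$$\mu_n(g)\to\mu(g),\qquad \nu_n(g)\to\mu(g),\qquad \mathbb E_n\mu(g)=\nu_n(g).\tag{1}$$

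A fixed $\nu_0$-null set is almost surely null for all these measures. We discard countably many such sets without comment.

Let $h$ be the Hellinger distance, $h^2(\lambda,\lambda')=\int(\sqrt{d\lambda}-\sqrt{d\lambda'})^2$. The Cauchy–Schwarz inequality gives
$$\int|g|\,d|\lambda-\lambda'|\le h(\lambda,\lambda')\{\lambda(g^2)^{1/2}+\lambda'(g^2)^{1/2}\}.\tag{2}$$
Put $\delta_n=\{\mathbb E_nh^2(\mu,\nu_n)\}^{1/2}$. By (1), (2) and the conditional Cauchy–Schwarz inequality,
$$\mathbb E_n\int|g|\,d|\mu-\nu_n|\le2\delta_n\,\nu_n(g^2)^{1/2},\qquad g\in L^2(\nu_0).\tag{3}$$

Fix a countable algebra generating the sigma-field of $\mathcal X$, and let $\mathcal G$ be its rational-valued simple functions. This set is dense in $L^2(\lambda)$ for every probability measure $\lambda$.

**Definition 2.2.** For $g\in\mathcal G$, with $0/0=0$, let
$$q(g)=\limsup_{n\to\infty}\frac{\mathbb E_n|\mu(g)-\nu_n(g)|}{\delta_n}.$$

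Outside one null set, $q$ is a seminorm over the rationals, and (3) gives $q(g)\le2\mu(g^2)^{1/2}$. Hence $q$ extends uniquely to a seminorm on $L^2(\mu)$ with the same bound. It compares the remaining uncertainty about $\mu(g)$ with the remaining uncertainty about $\mu$ as a whole.

We next recall the copula recursion. Let $I=[0,1]^d$, with Lebesgue measure. The Rosenblatt map of a density $p$ on $\mathbb R^d$ has coordinates
$$R^i(x)=\int_{-\infty}^{x_i}p(t\mid x_1,\dots,x_{i-1})\,dt.$$
It sends $p$ to the uniform law on $I$ [19]. The successive conditional quantiles define a map $Q$ with $Q(R(x))=x$ for $p$-almost every $x$.

Let $c$ be a probability density on $I\times I$ with uniform marginals, and put
$$(K\varphi)(v)=\int_I\varphi(u)c(u,v)\,du.$$
The operator $K$ fixes constants, preserves integrals, and is a contraction on every $L^r(I)$, $r\ge1$.

**Definition 2.3.** A *copula sequence* starts from a density $p_0$ on $\mathbb R^d$. Given $\mathscr F_{n-1}$, the variable $X_n$ has density $p_{n-1}$, and
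$$p_n(x)=p_{n-1}(x)\big\{1-\alpha_n+\alpha_n\,c(R_{n-1}(x),R_{n-1}(X_n))\big\},\tag{4}$$
where $R_n$ is the Rosenblatt map of $p_n$. We require that:

1. the weights $\alpha_n\in(0,1]$ are deterministic and $\sum_n\alpha_n^2<\infty$;
2. $c\in L^2(I\times I)$ and $K$ is injective on $L^2(I)$.

The variables $V_n=R_{n-1}(X_n)$ are uniform on $I$ and independent of $\mathscr F_{n-1}$. So $p_n(x)$ is a martingale for almost every $x$, and the sequence is c.i.d. We write
$$s_n^2=\sum_{j>n}\alpha_j^2,\qquad \kappa=\|c-1\|_{L^2(I\times I)}.$$

The standard choice is $c(u,v)=\prod_{i=1}^dc_{\rho_i}(u_i,v_i)$, where $c_\rho$ is the Gaussian copula density. Condition 2 holds whenever $0<|\rho_i|<1$ for all $i$. Indeed, by Mehler's formula, $K$ has an orthonormal eigenbasis with eigenvalues $\prod_i\rho_i^{m_i}$, $m_i\ge0$, which are nonzero and square summable. This is the multivariate recursion of [11]. For $d=1$ it is recursion (17) of [8].

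## 3. Main results

Let $\ell_\theta(x)$ be the log likelihood, possibly after subtracting a function of $x$ alone. Any other criterion function is also allowed. Put $M(\theta)=\mu(\ell_\theta)$, and let $\mathcal T$ be the set of maximizers of $M$. We use the following conditions.

**(A1)** $\Theta$ is a compact metric space. The functions $\ell_\theta:\mathcal X\to[-\infty,\infty)$ are measurable, $\theta\mapsto\ell_\theta(x)$ is continuous for every $x$, and $\sup_\theta\ell_\theta^+\in L^1(\nu_0)$.

**(A2)** There is a nonempty countable $D\subset\Theta$ such that $\ell_\theta\in L^1(\nu_0)$ for $\theta\in D$ and $\sup_DM=\sup_\Theta M$ almost surely.

**(A3)** The set $\Theta_0=\{\theta:\ell_\theta\not\equiv-\infty\}$ is nonempty, and each of its points has a neighbourhood $U$ with $\sup_{\theta\in U}|\ell_\theta|\in L^2(\nu_0)$.

The value $-\infty$ allows unbounded parameter spaces to be compactified. Under (A1) and (A3), $M$ is almost surely finite and continuous on the open set $\Theta_0$. Then (A2) holds for any countable dense subset of $\Theta_0$.

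Call $(\theta_n)$ a *fitted sequence* if
$$\lambda_n(\ell_{\theta_n})\ge\sup_\theta\lambda_n(\ell_\theta)-o(1),$$
where either $\lambda_n=\mu_n$ for all $n$, or $\lambda_n=\nu_n$ for all $n$. The first choice covers exact and approximate MLEs. The second covers fits to the predictive distribution.

**Theorem 3.1.** *Let $X_{1:\infty}$ be c.i.d. and assume (A1) and (A2). Almost surely, $\mathcal T$ is nonempty and compact, and every fitted sequence satisfies $\operatorname{dist}(\theta_n,\mathcal T)\to0$.*

This contains Theorem 3.2 of [8] for closed parameter sets. To see this, take $\ell_\theta=\log f(\cdot;\theta)-\log f(\cdot;\theta_0)$ and, if the set is unbounded, add a point $\infty$ with $\ell_\infty\equiv-\infty$. Conditions 3 and 5–8 of that theorem give (A1). Concavity gives (A2), with $D$ dense in the relative interior, and strict concavity makes $\mathcal T$ a singleton. For a parameter set that is not closed, the maximum need not be attained in it, and Theorem 3.1 applies to its closure.

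The next theorem restricts the ties that can occur without concavity.

**Theorem 3.2.** *Let $X_{1:\infty}$ be c.i.d. and assume (A1) and (A3). Almost surely, any two local maximizers $\theta,\theta'\in\Theta_0$ of $M$ with $M(\theta)=M(\theta')$ satisfy*
$$q(\ell_\theta-\ell_{\theta'})=0.$$

For a copula sequence, $q$ turns out to vanish only on constants. This gives our main result.

**Theorem 3.3.** *Let $X_{1:\infty}$ be a copula sequence and assume (A1) and (A3). The following hold almost surely.*

1. *We have $\mu\ll\nu_0$, and the functions $\ell_\theta$, $\theta\in\mathcal T$, are all equal to one element $\ell_*$ of $L^2(\mu)$. Every fitted sequence satisfies $\ell_{\theta_n}\to\ell_*$ in $L^2(\mu)$.*
2. *Suppose also that*
$$\nu_0\{x:\ell_\theta(x)=\ell_{\theta'}(x)\}=0\quad\text{for all distinct }\theta,\theta'\in\Theta_0.\tag{5}$$
*Then $\mathcal T=\{T\}$ for a random variable $T$, and every fitted sequence converges to $T$.*

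Condition (5) holds for every identifiable model whose densities are positive and real analytic on $\mathbb R^d$. Part 1 needs no identifiability. The price of dropping concavity is the second moment in (A3), where [8] needs only first moments.

For the rate of convergence we add a smoothness condition.

**(A4)** An open set $O\subset\Theta_0$ is identified with an open subset of $\mathbb R^k$. On $O$, the map $\theta\mapsto\ell_\theta(x)$ is $C^3$ for every $x$. On each compact subset of $O$, its derivatives of orders one to three are bounded by a function in $L^{k+3}(\nu_0)$.

Put $J(\theta)=\mu(\nabla\ell_\theta\nabla\ell_\theta^\top)$, and let $Q$ be the conditional quantile map of $\mu$.

**Theorem 3.4.** *Let $X_{1:\infty}$ be a copula sequence and assume (A1), (A3) and (A4).*

1. *Suppose $\alpha_n/s_n\to0$. Almost surely, $\nabla^2M(\theta)$ is nonsingular at every $\theta\in O$ such that $\nabla M(\theta)=0$ and $J(\theta)$ is nonsingular.*
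2. *Suppose $n\alpha_n\to a\in(0,\infty)$ and (5) holds. Let $\hat\theta_n$ be a measurable maximizer of $\mu_n(\ell_\theta)$. On the event $\Omega_0=\{T\in O,\ \det J(T)\ne0\}$,*
$$\sqrt n(\hat\theta_n-T)\to N(0,H^{-1}\Lambda H^{-1})\quad\text{stably}.$$
*Here $H=\nabla^2M(T)$ and, with $\varphi=\nabla\ell_T\circ Q$,*
$$\Lambda=\int_I(\varphi-aK\varphi)(\varphi-aK\varphi)^\top+a^2\int_I(K\varphi)(K\varphi)^\top.$$
*The limiting covariance is almost surely positive definite on $\Omega_0$.*

Stable convergence on $\Omega_0$ means convergence in law, conditionally on any event $B\subset\Omega_0$ of positive probability, to the corresponding mixture of normal laws. Part 2 describes the error from stopping the simulation at time $n$. It makes no claim about frequentist coverage.

## 4. Illustrations: Priors and posteriors

The law of $T$ in Theorem 3.3 is the prior in the sense of [8]. For the posterior, one starts (4) from a density fitted to observed data $x_{1:m}$ and uses the weights $\alpha_{m+n}$. Keeping the observed data in the likelihood adds $w(\theta)/n$ to $\mu_n(\ell_\theta)$, where $w(\theta)=\sum_{i\le m}\ell_\theta(x_i)$. This function is bounded above. If it is finite on $\Theta_0$, the extra term vanishes in the proof of Theorem 3.1 and contributes $O(1/n)$ to the score equation in Theorem 3.4. The conclusions are therefore unchanged.

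### 4.1. Copula models

In these examples $X_{1:\infty}$ is any copula sequence.

*Cauchy location.* Take $\Theta=\mathbb R\cup\{\infty\}$ and $\ell_\theta(x)=\log(1+x^2)-\log\{1+(x-\theta)^2\}$. Suppose $\mathbb E\log(1+|X_1|)<\infty$. Then (A1), (A3) and (5) hold, so the MLE converges almost surely. The derivatives in $\theta$ are bounded, and the score vanishes at only one $x$. Thus (A4) holds with $O=\mathbb R$, and $\mathrm P(\Omega_0)=1$. For weights asymptotic to $a/n$, the central limit theorem holds on the whole sample space.

*Normal mixtures.* Let $\Theta$ be the set of mixing distributions with at most a fixed number of atoms in a compact set of means and positive definite covariances. Give it the weak topology. Then $|\ell_\theta(x)|\le C(1+|x|^2)$, so (A1) and (A3) hold if $\mathbb E|X_1|^4<\infty$. Analyticity and the identifiability of finite normal mixtures [22] give (5). The MLE of the mixing distribution converges almost surely.

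*Neural networks.* Write $x=(z,y)$ and $\ell_\theta(x)=-\{y-r_\theta(z)\}^2$, where $r_\theta$ is a ReLU network of fixed architecture with parameters in a compact box. Again $\mathbb E|X_1|^4<\infty$ gives (A1) and (A3). If $\ell_\theta(x)=\ell_{\theta'}(x)$, then either $r_\theta(z)=r_{\theta'}(z)$ or $2y=r_\theta(z)+r_{\theta'}(z)$. The second equation defines a Lebesgue null set. So, almost surely, all maximizers define the same regression function in $L^2(\mu)$, and $r_{\theta_n}$ converges to it, although the parameters are not identifiable.

### 4.2. Normal models

Theorem 3.3 does not extend to all c.i.d. sequences. Let the $X_i$ be independent $N(0,1)$ variables and fit $N(\theta,1)$ with $\theta\in\{-1,1\}$. The MLE is the sign of a random walk and does not converge; compare [4]. This is recursion (4) with the independence copula, for which $K$ is not injective.

Nor is it enough for $\mu$ to have a continuous law. Let $\mu=N(\zeta,1)$ with $\zeta\sim N(0,1)$, and let the $X_i$ be conditionally i.i.d. from $\mu$. Fit the densities $f_0(\pm(x-m))$, where $f_0$ is the Gumbel density and both $m$ and the sign are unknown. After compactification, (A1), (A3) and (5) hold. However, $M(m,+)=M(2\zeta-m,-)$ for every $m$, so the maximizer is almost surely not unique.

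## 5. Proofs

### 5.1. General c.i.d. sequences

**Proof of Theorem 3.1.** For $U$ in a countable base of $\Theta$ and $m\in\mathbb N$, let
$$g_{U,m}=\max\Big\{\sup_{\theta\in U}\ell_\theta,\,-m\Big\}.$$
This function is measurable by continuity and separability, and it is $\nu_0$-integrable by (A1). Work on the almost sure event where (A2) holds and where the limits in (1) hold and are finite for all $g_{U,m}$ and all $\ell_\theta$, $\theta\in D$.

As $U$ decreases to $\theta$ and $m\to\infty$, monotone convergence gives $\mu(g_{U,m})\downarrow M(\theta)$. Hence $M$ is upper semicontinuous, its maximum is finite, and $\mathcal T$ is nonempty and compact.

For a fitted sequence, comparison with each point of $D$ gives
$$\liminf_n\lambda_n(\ell_{\theta_n})\ge\sup_DM=\max_\Theta M.$$
If a subsequence of $(\theta_n)$ converges to $\theta$, then along it $\limsup\lambda_n(\ell_{\theta_n})\le\mu(g_{U,m})$ for all $U\ni\theta$ and all $m$. Thus $M(\theta)\ge\max M$. All cluster points lie in $\mathcal T$, and $\Theta$ is compact. □

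**Proof of Theorem 3.2.** Let $\mathcal U$ be a countable base of $\Theta_0$ consisting of sets with an envelope in $L^2(\nu_0)$. Fix $U,U'\in\mathcal U$ and $g\in\mathcal G$, and put
$$G=\sup_{\theta\in U,\,\theta'\in U'}|\ell_\theta-\ell_{\theta'}-g|,\qquad W(\lambda)=\sup_{\theta\in U}\lambda(\ell_\theta)-\sup_{\theta'\in U'}\lambda(\ell_{\theta'}).$$
The suprema can be taken over countable sets, so $A=\{W(\mu)=0\}$ belongs to $\mathscr F_\infty$. We first prove that
$$q(g)\le4\mu(G^2)^{1/2}\quad\text{almost surely on }A.\tag{6}$$

The difference $W(\mu)-W(\nu_n)$ lies between the infimum and the supremum of $(\mu-\nu_n)(\ell_\theta-\ell_{\theta'})$ over $U\times U'$. Set
$$\Delta_n=\mu(g)-\nu_n(g),\qquad \Gamma_n=\int G\,d|\mu-\nu_n|.$$
Then $|W(\mu)-W(\nu_n)-\Delta_n|\le\Gamma_n$, and in particular
$$|\Delta_n+W(\nu_n)|\le\Gamma_n\quad\text{on }A.\tag{7}$$

Let $\pi_n=\mathrm P(A^c\mid\mathscr F_n)$ and $b=2\|g\|_\infty$. By (2), $\mathbb E_n\Delta_n^2\le b^2\delta_n^2$, so
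$$\mathbb E_n(|\Delta_n|1_{A^c})\le b\delta_n\sqrt{\pi_n}.$$
Since $\mathbb E_n\Delta_n=0$, the same bound holds for $|\mathbb E_n(\Delta_n1_A)|$. The variable $W(\nu_n)$ is $\mathscr F_n$-measurable, so (7) yields
$$|W(\nu_n)|(1-\pi_n)\le\mathbb E_n\Gamma_n+b\delta_n\sqrt{\pi_n}.$$
Using (7) again and then (3),
$$
\begin{aligned}
\mathbb E_n|\Delta_n|&\le\mathbb E_n\Gamma_n+|W(\nu_n)|(1-\pi_n)+b\delta_n\sqrt{\pi_n}\\
&\le\delta_n\{4\nu_n(G^2)^{1/2}+2b\sqrt{\pi_n}\}.
\end{aligned}
$$
By Lévy's zero–one law, $\pi_n\to0$ almost surely on $A$. Also $\nu_n(G^2)\to\mu(G^2)$. This proves (6).

Now fix an outcome at which (6) holds for all the countably many triples $(U,U',g)$, and at which the envelopes belong to $L^2(\mu)$. Let $\theta,\theta'$ be local maximizers of equal height, and let $\epsilon>0$. Choose $g\in\mathcal G$ with $\|\ell_\theta-\ell_{\theta'}-g\|_{L^2(\mu)}<\epsilon$.

By dominated convergence, $\mu(G^2)^{1/2}<2\epsilon$ for all small enough $U\ni\theta$ and $U'\ni\theta'$ in $\mathcal U$. For small enough $U$ and $U'$ we also have $W(\mu)=M(\theta)-M(\theta')=0$. Hence $q(g)\le8\epsilon$, and $q(\ell_\theta-\ell_{\theta'})\le10\epsilon$. Since $\epsilon$ is arbitrary, the result follows. □

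### 5.2. Uniqueness for copula sequences

From now on $X_{1:\infty}$ is a copula sequence. Absolute continuity of $\mu$ is studied in [7, 11]. We need the following quantitative form.

**Lemma 5.1.** *Almost surely, $\mu\ll\nu_0$, $h(\nu_n,\mu)\to0$, and $\delta_n\le\kappa s_n$ for every $n$.*

*Proof.* The Kullback–Leibler divergence is at most the chi-squared divergence. So (4) gives
$$\mathbb E_{m-1}\mathrm{KL}(\nu_m\|\nu_{m-1})\le\alpha_m^2\,\mathbb E_{m-1}\int_I\{c(u,V_m)-1\}^2du=\kappa^2\alpha_m^2.$$
For $m>n$,
$$\mathrm{KL}(\nu_m\|\nu_n)=\mathrm{KL}(\nu_m\|\nu_{m-1})+\nu_m\big(\log(p_{m-1}/p_n)\big).$$
By the martingale property, the last term has $\mathbb E_{m-1}$-expectation $\mathrm{KL}(\nu_{m-1}\|\nu_n)$. Induction on $m$ and the inequality $h^2\le\mathrm{KL}$ give
$$\mathbb E_nh^2(\nu_m,\nu_n)\le\kappa^2s_n^2.\tag{8}$$

Thus $\sqrt{p_n}$ is Cauchy in $L^2(\mathrm P\otimes dx)$. So $p_n$ converges in $L^1(\mathrm P\otimes dx)$ to a function $p$, which is almost surely a probability density. The convergence also holds almost everywhere, because $p_n(x)$ is a nonnegative martingale. Scheffé's lemma gives $\|p_n-p\|_1\to0$ almost surely, and (1) identifies $p$ as the density of $\mu$. It vanishes wherever $p_0$ does. Finally, let $m\to\infty$ in (8). □

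Let $Q_n$ be the conditional quantile map of $\nu_n$, and define centred functions on $I$ by
$$S_ng=g\circ Q_n-\nu_n(g),\qquad Sg=g\circ Q-\mu(g).$$
They act coordinatewise on vector-valued $g$. A change of variables in (4) gives
$$g(X_n)-\nu_{n-1}(g)=(S_{n-1}g)(V_n),\qquad \nu_n(g)-\nu_{n-1}(g)=\alpha_n(KS_{n-1}g)(V_n).\tag{9}$$

**Lemma 5.2.** *If $g\in L^2(\nu_0)$, then $S_ng\to Sg$ in $L^2(I)$ almost surely.*

*Proof.* Let $R$ be the Rosenblatt map of $\mu$. For each $i$, the triangle inequality for conditional densities gives
$$\int|R_n^i-R^i|\,d\mu\le\int\!\!\int|p_n(t\mid x_{1:i-1})-p(t\mid x_{1:i-1})|\,dt\,\mu(dx)\le2\|p_n-p\|_1.$$
So $R_n\to R$ in $\mu$-measure. Also $\int|g|\,d|\nu_n-\mu|\to0$, by (1), (2) and Lemma 5.1. Hence, for every continuous $\phi$ on $I$,
$$\int_I(g\circ Q_n)\phi=\nu_n\big(g\cdot(\phi\circ R_n)\big)\to\mu\big(g\cdot(\phi\circ R)\big)=\int_I(g\circ Q)\phi.$$
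Moreover $\|g\circ Q_n\|_2^2=\nu_n(g^2)\to\mu(g^2)=\|g\circ Q\|_2^2$. Weak convergence together with convergence of norms gives $g\circ Q_n\to g\circ Q$ in $L^2(I)$. The centring constants converge by (1). □

**Lemma 5.3.** *Almost surely, for all $g\in L^2(\mu)$,*
$$\kappa\,q(g)\ge\tfrac14\|KSg\|_{L^1(I)}.$$
*In particular, $q(g)=0$ only if $g$ is constant $\mu$-almost everywhere.*

*Proof.* Both sides are continuous on $L^2(\mu)$, so it suffices to treat $g\in\mathcal G$. By (9),
$$\mu(g)-\nu_n(g)=\sum_{j>n}\alpha_j(KS_ng)(V_j)+e_n,$$
where orthogonality of martingale differences gives
$$\mathbb E_ne_n^2\le s_n^2\,\mathbb E_n\sup_{j\ge n}\|S_jg-S_ng\|_2^2.$$
The supremum is bounded and tends to zero almost surely, by Lemma 5.2. For any uniformly bounded sequence $\eta_n\to0$ almost surely, one has $\mathbb E_n\eta_n\to0$ almost surely [9]. Therefore $\mathbb E_n|e_n|=o(s_n)$.

Let $\xi_j$ be independent centred variables and $\varepsilon_j$ independent random signs. Symmetrization, Jensen's inequality and Khintchine's inequality give
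$$\mathbb E\Big|\sum\xi_j\Big|\ge\frac12\mathbb E\Big|\sum\varepsilon_j|\xi_j|\Big|\ge\frac12\mathbb E\Big|\sum\varepsilon_j\mathbb E|\xi_j|\Big|\ge\frac14\Big\{\sum(\mathbb E|\xi_j|)^2\Big\}^{1/2}.$$
Apply this conditionally on $\mathscr F_n$, with $\xi_j=\alpha_j(KS_ng)(V_j)$. By Lemma 5.2,
$$\mathbb E_n|\mu(g)-\nu_n(g)|\ge s_n\{\tfrac14\|KSg\|_1-o(1)\}.$$
Since $\delta_n\le\kappa s_n$, the inequality follows. If $q(g)=0$, then $Sg=0$ because $K$ is injective. As $Q$ sends the uniform law to $\mu$, the function $g$ is constant $\mu$-almost everywhere. □

**Proof of Theorem 3.3.** We have $\mathcal T\subset\Theta_0$. By Theorem 3.2 and Lemma 5.3, almost surely $\ell_\theta-\ell_{\theta'}$ is $\mu$-almost everywhere constant for all $\theta,\theta'\in\mathcal T$. The constant is $M(\theta)-M(\theta')=0$. By (A3), the map $\theta\mapsto\ell_\theta\in L^2(\mu)$ is continuous on $\Theta_0$. Theorem 3.1 and Lemma 5.1 now give part 1.

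Under (5), the relation $\mu\ll\nu_0$ forces $\theta=\theta'$. So $\mathcal T=\{T\}$, and all fitted sequences converge to $T$. One measurable fitted sequence is obtained by choosing the first point of a fixed countable dense set that maximizes $\mu_n(\ell_\theta)$ to within $1/n$. Hence $T$ is measurable. □

### 5.3. Nondegeneracy and normality

Let $N$ be standard normal in $\mathbb R^k$, put $\beta=k-1/4$, and define
$$\psi(t,y)=\mathbb E|y+\sqrt t\,N|^{-\beta},\qquad t>0,\ y\in\mathbb R^k.$$
For a constant $C$ depending only on $k$, and for $0\le i\le3$,
$$\psi(t,y)\ge C^{-1}(\sqrt t+|y|)^{-\beta},\qquad\|\nabla_y^i\psi(t,y)\|\le Ct^{-i/2}(\sqrt t+|y|)^{-\beta}.\tag{10}$$
By scaling it suffices to check this at $t=1$. The lower bound comes from the event $|N|\le1$. For the upper bound, differentiate the normal density in its convolution with $|z|^{-\beta}$, split the integral at $|z|=|y|/2$, and use $\beta<k$.

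**Lemma 5.4.** *Let $\xi$ be a centred random vector in $\mathbb R^k$ with covariance $\Sigma$ and $\mathbb E(1+|\xi|)^{k+3}\le b$. There is a constant $C_k$ such that, for $0<\alpha^2\le t/2$ and all $y$,*
$$\mathbb E\psi(t-\alpha^2,y+\alpha\xi)\le\psi(t,y)\Big\{1+C_k\frac{\alpha^2}t\Big(\|\Sigma-\mathrm{Id}\|+\frac{b\alpha}{\sqrt t}\Big)\Big\}.$$

*Proof.* Put $t'=t-\alpha^2\in[t/2,t]$. Then $\psi(t,y)=\mathbb E\psi(t',y+\alpha N)$. Expand $\psi(t',\cdot)$ to second order at $y$, once with increment $\alpha\xi$ and once with increment $\alpha N$. The expectations of the two Taylor polynomials differ by
$$\tfrac12\alpha^2\operatorname{tr}\{(\Sigma-\mathrm{Id})\nabla^2\psi(t',y)\}.$$
By (10), this is at most $C\alpha^2t^{-1}\|\Sigma-\mathrm{Id}\|\psi(t,y)$.

Since $\alpha\le\sqrt{t'}$, for $|z|\le\alpha|\xi|$ we have $\sqrt{t'}+|y|\le(1+|\xi|)(\sqrt{t'}+|y+z|)$. By (10), the remainder for $\xi$ is therefore at most
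$$C\alpha^3t^{-3/2}\psi(t,y)\,|\xi|^3(1+|\xi|)^\beta.$$
The same bound holds for $N$. Take expectations and use $b\ge1$. □

**Proof of Theorem 3.4, part 1.** Fix an invertible rational $k\times k$ matrix $A$ and an open cube $U$ with rational vertices and $\overline U\subset O$. Let $G\in L^{k+3}(\nu_0)$ bound the derivatives in (A4) on $\overline U$. By dominated convergence, $M$ is almost surely $C^3$ on $O$ and can be differentiated under the integral sign. Put
$$\Sigma_n(\theta)=\int_I(KS_n\nabla\ell_\theta)(KS_n\nabla\ell_\theta)^\top,$$
and define $\Sigma(\theta)$ in the same way with $S$.

Lemma 5.2 gives $\Sigma_n\to\Sigma$ on a countable dense subset of $U$. The convergence is uniform on $U$, because these functions are Lipschitz with constants at most $C\sup_n\nu_n(G^2)$, which is almost surely finite.

Consider
$$Y_n=\int_U\psi\big(s_n^2,A\nu_n(\nabla\ell_\theta)\big)\,d\theta.$$
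By (10), each $Y_n$ is a bounded random variable. Choose $n_0$ such that $\alpha_n^2\le s_{n-1}^2/2$ for $n\ge n_0$. Apply Lemma 5.4 conditionally on $\mathscr F_{n-1}$, with $t=s_{n-1}^2$, $\alpha=\alpha_n$ and $\xi=A(KS_{n-1}\nabla\ell_\theta)(V_n)$. Using (9) and integrating over $\theta$, we obtain
$$\mathbb E_{n-1}Y_n\le\Big(1+\gamma_n\frac{\alpha_n^2}{s_{n-1}^2}\Big)Y_{n-1},\qquad n\ge n_0.$$
Here, for a constant $C_A$,
$$\gamma_n=C_k\sup_{\theta\in U}\|A\Sigma_{n-1}(\theta)A^\top-\mathrm{Id}\|+C_A\{1+\nu_{n-1}(G^{k+3})\}\frac{\alpha_n}{s_{n-1}}.$$
The last term tends to zero almost surely.

The variables $\gamma_n$ are $\mathscr F_{n-1}$-measurable. So
$$Y_n\Big/\prod_{j=n_0}^n\big(1+\gamma_j\alpha_j^2/s_{j-1}^2\big)$$
is a nonnegative supermartingale, and is almost surely bounded. Also
$$\sum_{j\le n}\frac{\alpha_j^2}{s_{j-1}^2}\le\sum_{j\le n}\log\frac{s_{j-1}^2}{s_j^2}=\log\frac{s_0^2}{s_n^2}.$$
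Consequently, almost surely,
$$Y_n=O(s_n^{-1/5})\quad\text{on }E_{A,U}=\Big\{C_k\sup_{\theta\in U}\|A\Sigma(\theta)A^\top-\mathrm{Id}\|<\tfrac1{10}\Big\}.\tag{11}$$

Next, (3) and Lemma 5.1 give $\mathbb E\int G\,d|\mu-\nu_n|\le2\kappa s_n\nu_0(G^2)^{1/2}$. By Fatou's lemma, there is almost surely a subsequence along which
$$\sup_{\theta\in U}|\nu_n(\nabla\ell_\theta)-\nabla M(\theta)|=O(s_n).\tag{12}$$

Fix an outcome at which (11) and (12) hold for all pairs $(A,U)$. Suppose that $\theta_*\in O$ is a critical point with $J(\theta_*)$ nonsingular, and that $\nabla^2M(\theta_*)v=0$ for a unit vector $v$.

Since $\mu(\nabla\ell_{\theta_*})=0$, the coordinates of $S\nabla\ell_{\theta_*}$ have Gram matrix $J(\theta_*)$ and are linearly independent. Injectivity of $K$ makes $\Sigma(\theta_*)$ positive definite. Hence $E_{A,U}$ occurs for some $A$ close to $\Sigma(\theta_*)^{-1/2}$ and some small $U\ni\theta_*$.

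For large $n$, the cube $U$ contains the cylinder
$$\{\theta_*+tv+w:\ |t|\le\sqrt{s_n},\ w\perp v,\ |w|\le s_n\}.$$
Its volume is a positive multiple of $s_n^{k-1/2}$, and Taylor's theorem gives $\nabla M=O(s_n)$ on it. Along the subsequence in (12), the lower bound in (10) then yields, for some $c'>0$,
$$Y_n\ge c's_n^{k-1/2-\beta}=c's_n^{-1/4}.$$
This contradicts (11). □

**Proof of Theorem 3.4, part 2.** Here $ns_n^2\to a^2$, so $\alpha_n/s_n\to0$. By part 1, $H$ is almost surely nonsingular on $\Omega_0$.

Let $r=k+3$ and $g\in L^r(\nu_0)$. Summing (9) gives
$$
\begin{aligned}
\sqrt n(\mu_n-\mu)(g)={}&\frac1{\sqrt n}\sum_{j\le n}(S_{j-1}g-j\alpha_jKS_{j-1}g)(V_j)\\
&-\sqrt n\sum_{j>n}\alpha_j(KS_{j-1}g)(V_j).
\end{aligned}\tag{13}
$$
The summands are martingale differences. Both $(S_{j-1}g)(V_j)$ and $(KS_{j-1}g)(V_j)$ have $L^r$ norm at most $2\|g\|_{L^r(\nu_0)}$. The inequalities of Burkholder and Minkowski therefore give
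$$\|\sqrt n(\mu_n-\mu)(g)\|_r\le C\|g\|_{L^r(\nu_0)}.\tag{14}$$

The terms of (13) with $j>n^2$ have a sum tending to zero in $L^2$. For the remaining terms, the sum of the $r$th absolute moments is $O(n^{1-r/2})$. By Lemma 5.2, the sum of their conditional variances converges almost surely to
$$\sigma^2(g)=\|Sg-aKSg\|_2^2+a^2\|KSg\|_2^2.$$
A martingale difference array with nested filtrations that satisfies the conditional Lindeberg condition, and whose conditional variances sum in the limit to $\sigma^2$, has sums converging stably to $N(0,\sigma^2)$ [14, Corollary 3.1]. Thus (13) converges stably to $N(0,\sigma^2(g))$.

Fix a cube $U$ as in part 1 and put $Z_n(\theta)=\sqrt n(\mu_n-\mu)(\nabla\ell_\theta)$. By the Cramér–Wold device, the finite-dimensional distributions of $Z_n$ converge stably. By (14),
$$\mathbb E|Z_n(\theta)-Z_n(\theta')|^r\le C|\theta-\theta'|^r,\qquad \theta,\theta'\in\overline U.$$
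Since $r>k$, Kolmogorov's criterion gives tightness in $C(\overline U;\mathbb R^k)$. So $Z_n$ converges stably to a continuous process which, given $\mathscr F_\infty$, is centred Gaussian with covariance determined by $\sigma^2$.

Stable convergence holds jointly with the $\mathscr F_\infty$-measurable pair $(T,H)$, and evaluation at a point is jointly continuous. Hence $Z_n(T)\to N(0,\Lambda)$ stably on $\Omega_0\cap\{T\in U\}$. Here we used $S\nabla\ell_T=\varphi$, which holds because $\nabla M(T)=0$.

On this event $\hat\theta_n\to T$ by Theorem 3.3. For large $n$ the score equation therefore reads
$$0=n^{-1/2}Z_n(T)+H_n(\hat\theta_n-T),\qquad H_n=\int_0^1\mu_n\big(\nabla^2\ell_{T+t(\hat\theta_n-T)}\big)\,dt.$$
Apply (1) on a countable dense subset of $U$ and use the bound on third derivatives. This shows that $\mu_n(\nabla^2\ell_\theta)\to\nabla^2M(\theta)$ uniformly on $U$, almost surely. So $H_n\to H$, and
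$$\sqrt n(\hat\theta_n-T)=-H_n^{-1}Z_n(T)$$
has the stated limit. Countably many cubes cover $O$, so the convergence holds on $\Omega_0$.

Finally, for $v\ne0$ we have $v^\top\Lambda v\ge a^2\|K(v^\top\varphi)\|_2^2>0$, because $J(T)$ is nonsingular and $K$ is injective. □

## References

[1] Aletti, G., May, C. and Secchi, P. (2009). A central limit theorem, and related results, for a two-color randomly reinforced urn. *Advances in Applied Probability* **41** 829–844.

[2] Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

[3] Battiston, M. and Cappello, L. (2026). Limit theorems for almost conditionally identically distributed random variables. arXiv:2611.28967.

[4] Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* **37** 51–58.

[5] Berti, P., Crimaldi, I., Pratelli, L. and Rigo, P. (2011). A central limit theorem and its applications to multicolor randomly reinforced urns. *Journal of Applied Probability* **48** 527–546.

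[6] Berti, P., Pratelli, L. and Rigo, P. (2004). Limit theorems for a class of identically distributed random variables. *Annals of Probability* **32** 2029–2052.

[7] Berti, P., Pratelli, L. and Rigo, P. (2013). Exchangeable sequences driven by an absolutely continuous random measure. *Annals of Probability* **41** 2090–2102.

[8] Bissiri, P. G. and Walker, S. G. (2025). Bayesian analysis with conditionally identically distributed sequences. *Electronic Journal of Statistics* **19** 1609–1632.

[9] Blackwell, D. and Dubins, L. (1962). Merging of opinions with increasing information. *Annals of Mathematical Statistics* **33** 882–886.

[10] Cox, G. (2020). Almost sure uniqueness of a global minimum without convexity. *Annals of Statistics* **48** 584–606.

[11] Fong, E., Holmes, C. and Walker, S. G. (2023). Martingale posterior distributions. *Journal of the Royal Statistical Society Series B* **85** 1357–1391.

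[12] Fong, E. and Yiu, A. (2026). Asymptotics for a class of parametric martingale posteriors. *Biometrika* **113**.

[13] Hahn, P. R., Martin, R. and Walker, S. G. (2018). On recursive Bayesian predictive distributions. *Journal of the American Statistical Association* **113** 1085–1093.

[14] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

[15] Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* **18** 191–219.

[16] Ng, K., Fong, E., Frazier, D. T., Knoblauch, J. and Wei, S. (2026). TabMGP: Martingale posterior with TabPFN. *Proceedings of the 43rd International Conference on Machine Learning*. arXiv:2510.25154.

[17] Pemantle, R. (2007). A survey of random processes with reinforcement. *Probability Surveys* **4** 1–79.

[18] Pimentel, L. P. R. (2014). On the location of the maximum of a continuous stochastic process. *Journal of Applied Probability* **51** 152–161.

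[19] Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics* **23** 470–472.

[20] Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* **20** 595–601.

[21] White, H. (1982). Maximum likelihood estimation of misspecified models. *Econometrica* **50** 1–25.

[22] Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Annals of Mathematical Statistics* **39** 209–214.
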